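# Bounds on the number of tie-line prices in distributed algorithms for the nonconvex OPF problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When the regions of a power network are joined in a tree and the convex relaxation of the Optimal Power Flow (OPF) problem is exact, three prices per tie-line can coordinate the regions. We study how many are needed without exactness. Each region may solve its own problem globally, and any bounded Borel functions of the tie-line variables may be priced, provided that they are chosen without knowledge of the regional data. For nonnegative costs and bounded tie-line variables, we require the dual bound to reach a fixed fraction of the least cost attainable with tie-line mismatches of at most $\varepsilon$. Under any fixed, sufficiently large bound on the network size, order $\varepsilon^{-2}$ prices are necessary and order $\varepsilon^{-2}\log(1/\varepsilon)$ suffice, whereas pricing all monomials up to a given degree requires order $\varepsilon^{-3}$. The requirement grows exponentially with the network size until it reaches order $\varepsilon^{-3}$, as it does for chains of $O(\log(1/\varepsilon))$ regions of bounded size.**

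## I. Introduction

The Optimal Power Flow (OPF) problem asks for the cheapest generation that meets the loads of an AC network within its operating limits. When the network is divided among competing operators, it is desirable to solve this problem without pooling their data. Devane and Lestas [1] observed that regions joined in a tree need to agree on only three quantities per tie-line: the real power, the reactive power, and the squared voltage magnitude at its midpoint. They attached a price to each and gave a distributed algorithm for the semidefinite relaxation of [2]. This solves the OPF problem only if the relaxation is exact, which cannot be expected in general [3], [4].

There are two natural ways to strengthen such a scheme. One is to solve the regional problems globally [5]. The other is to price further functions of the shared variables. Sparse moment relaxations match monomials [6], and their convergence rates and tightness are studied in [7] and [8]. Discretization gives approximate linear programs for tree-like networks [9]. For binary variables shared over a tree, exponentially many redundant consistency constraints remove the duality gap [10], and general nonlinear prices do so in stochastic programming [11]. To our knowledge, these works leave open how many constraints are needed when the priced functions can be designed freely.

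In this paper we grant both improvements and count the prices required. We assume nonnegative costs, bounded tie-line variables, and priced functions that do not depend on the regional data. The dual bound must reach a fixed fraction of the least cost attainable with tie-line mismatches of at most $\varepsilon$. For at most $R\ge2$ regions of at most $n\ge70$ buses, and small $\varepsilon$, we prove that the worst-case number of prices per tie-line is

$$\min\{2^{\Theta(nR)}\varepsilon^{-2},\ \varepsilon^{-3}\}$$

up to a factor $O(\log(1/\varepsilon))$. The lower bound is unconditional, and no choice of step sizes or auxiliary dynamics avoids it. The upper bound shows that, for bounded network size, uniform grids and polynomials of bounded degree are both suboptimal by almost a factor $1/\varepsilon$. For two regions, we also show that adaptive bisection of the tie-line variables obeys the same lower bound up to a logarithm.

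The lower bound encodes binary choices in power flow equations, as do [3] and [4]. It uses Fourier averaging of the kind familiar from geometric discrepancy [12], and is related to lower bounds on the widths of ridge functions [13]. The upper bound combines classical dynamic programming with the multiscale use of finite-dimensional widths found in [14].

Section II defines the pricing schemes and their accuracy. Section III constructs the hard networks and proves the bounds, and Section IV concludes. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## II. Formulation of the problem

We use the network model of [1]. The regions are the vertices of a tree whose edges are tie-lines, and $\mathcal C(I)$ is the set of neighbors of region $I$. The internal topology of a region is unrestricted. Every tie-line is cut at its midpoint, and each half ends in a dummy bus belonging to the adjacent region.

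### A. The OPF problem

A state $V$ of region $I$ consists of the complex voltages at its buses and dummy buses. We define:

- $F^I$ – the set of states satisfying the lower and upper limits on real generation, reactive generation and voltage magnitude at each non-dummy bus, for the given loads,
- $f^I(V)$ – the regional cost, a sum of quadratic functions of the real powers generated,
- $x_{IJ}(V)\in\mathbb R^3$ – the real and reactive power crossing the midpoint of the tie-line to $J$, in a direction fixed for that line, and the squared voltage magnitude there.

For $\varepsilon\ge0$, let

$$\mathrm{OPT}_\varepsilon=\min\Big\{\sum_I f^I(V^I):\ V^I\in F^I,\ \|x_{IJ}(V^I)-x_{JI}(V^J)\|_\infty\le\varepsilon\text{ on all tie-lines}\Big\}.\tag{1}$$

On a tree the voltage phases can be matched by rotating each region [1], so $\mathrm{OPT}_0$ is the optimal value of the OPF problem. The parameter $\varepsilon$ corresponds to the mismatch tolerance in the stopping rule of [1].

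*Assumption 1:* The OPF problem is feasible. On each $F^I$ the cost is nonnegative and all tie-line vectors lie in $B=[-1,1]^2\times[0,2]$.

We write $\mathcal N(R,n)$ for the class of networks satisfying Assumption 1 that have at most $R$ regions, each with at most $n$ non-dummy buses.

### B. Regional decomposition with general prices

A *price space* is a finite-dimensional linear space $\Phi$ of bounded Borel functions on $B$ that contains the constants. Its dual bound is

$$D(\Phi)=\sup_{p_{IJ}=-p_{JI}\in\Phi}\ \sum_I\ \inf_{V\in F^I}\Big[f^I(V)+\sum_{J\in\mathcal C(I)}p_{IJ}\big(x_{IJ}(V)\big)\Big].\tag{2}$$

The payments cancel at consistent states, so $D(\Phi)\le\mathrm{OPT}_0$. Constants also cancel, so each tie-line carries $\dim\Phi-1$ effective prices. The scheme of [1] uses the affine functions.

*Theorem 1:* Let $\varphi$ be a vector of basis functions for $\Phi$. Let each region choose a point in the closed convex hull of

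$$\big\{\big(f^I(V),\,(\varphi(x_{IJ}(V)))_{J\in\mathcal C(I)}\big):V\in F^I\big\},$$

subject to agreement of the two copies of $\varphi$ on every tie-line. The least possible sum of the cost coordinates is $D(\Phi)$.

*Proof:* The hulls are compact and convex, and the Lagrangian is affine in both the chosen points and the multipliers. The minimax theorem therefore allows the minimum and supremum to be exchanged. A linear function has the same infimum over a set as over its closed convex hull, which gives (2). ■

*Remark 1:* Any other convex relaxation of the regions, with these consistency constraints, has value at most $D(\Phi)$. An upper bound on $D(\Phi)$ thus limits every algorithm for solving such a relaxation.

### C. Accuracy of a price space

Fix $0<\theta<1$. We call $\Phi$ *$(\varepsilon,\theta)$-accurate* on $\mathcal N(R,n)$ if

$$D(\Phi)\ge\theta\,\mathrm{OPT}_\varepsilon\quad\text{for every network in }\mathcal N(R,n).$$

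Let $m(R,n,\varepsilon,\theta)$ be the least dimension of such a space. The prices in (2) may depend arbitrarily on the network. Only the list of priced functions is agreed in advance, which reflects the operators' unwillingness to disclose their data.

## III. Analysis of the number of prices

From now on $R\ge2$, $n\ge70$ and $0<\varepsilon\le10^{-5}$.

### A. A family of hard networks

Set $\kappa=1/100$. For $t\in[0,1]^3$, the midpoint voltage $1+\kappa t_3$ and the current $\gamma(t)=\kappa(t_1-it_2)$ produce the tie-line vector

$$X(t)=\big(\kappa t_1(1+\kappa t_3),\ \kappa t_2(1+\kappa t_3),\ (1+\kappa t_3)^2\big),$$

which lies in the interior of $B$. If two such vectors differ by at most $\varepsilon$ in each coordinate, their voltages differ by at most $\varepsilon/2$. Dividing the first two coordinates by the voltage then shows that

$$\|X(t)-X(t')\|_\infty\le\varepsilon\quad\Longrightarrow\quad\|t-t'\|_\infty\le200\varepsilon.\tag{3}$$

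All tie-lines in our construction have impedance $2z$, where $z=(1+i)/2$. We first show that a region can represent a mixed-binary linear system in the coordinates $t$.

*Theorem 2:* Let $S\subseteq[0,1]^a$ be a nonempty set defined by $b$ linear equations or inequalities and by requiring certain coordinates to be binary. Designate one or two disjoint triples of coordinates, each associated with a tie-line of either orientation, and possibly one cost coordinate. There is a region with at most $5a+b+26$ buses whose feasible tie-line vectors and costs are exactly those obtained from points of $S$ by applying $X$ to the triples and reading the cost coordinate (zero if there is none). All its lines have positive resistance and reactance. Up to a common phase, all its feasible voltages are within $0.05$ of $1$.

*Proof:* All loads are zero. A *free bus* is a generator with voltage limits $0.95$ and $1.05$, and a *meter* is a generator with voltage magnitude fixed at $1$. Unless specified below, costs are zero and generation limits are wide enough not to bind on the compact set of states that we describe.

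Join every meter, by identical lines, to one further bus with zero injection and voltage magnitude $1$. Its voltage is the mean of the meter voltages. A mean of unit complex numbers has modulus one only if they coincide. After a rotation, all these voltages therefore equal $1$, and these lines carry no current.

Write the voltage at any other bus $j$ as $1+u_j$. A meter joined to such buses by admittances $y_j$ injects the current $-\sum_jy_ju_j$, and its real power is the real part of this current.

Give each free bus $j$ introduced below a *mirror*: a further free bus $j'$, and a zero-injection meter joined to $j$ and $j'$ by identical lines. This forces $u_{j'}=-u_j$. A meter joined to free buses and their mirrors now generates the real power

$$-\operatorname{Re}\sum_j(y_j-y_{j'})u_j.$$

Every complex number is a difference of two admittances of lines with positive resistance and reactance. This power can thus be any real-linear function of the $u_j$, and the limits of one meter can impose any linear constraint on them.

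Represent each coordinate $t_j$ by a free bus with $u_j=t_j(e^{i\kappa}-1)$ and $0\le t_j\le1$. This takes two constraint meters, and hence five buses in all. The voltage moves along a chord of the unit circle, so fixing its magnitude at $1$ makes $t_j$ binary. Impose the constraints of $S$ with $b$ more meters. One last meter generates real power equal to the cost coordinate, with limits $[0,1]$ and unit marginal cost.

For a tie-line with triple $t$, add a zero-injection bus $h$ with voltage limits $0.95$ and $1.05$. Join it, by lines of impedance $z$, to the dummy bus $d$, a new free bus $e$, and a new zero-injection meter. Join that meter by impedance $z$ to another new free bus $\tilde h$. The two zero injections give

$$u_{\tilde h}=-u_h,\qquad u_d=3u_h-u_e.$$

With four meters, impose the real and imaginary parts of

$$-u_{\tilde h}=\kappa t_3\pm z\gamma(t),\qquad u_e=2\kappa t_3\pm3z\gamma(t),$$

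where the sign is positive if the tie-line is oriented out of the region. Then $u_d=\kappa t_3$ and the outgoing current is $(u_h-u_d)/z=\pm\gamma(t)$. The tie-line vector is therefore $X(t)$. Including mirrors, this takes twelve buses per tie-line.

Every feasible state thus comes from a point of $S$. Conversely, every point of $S$ defines a state with all $|u_j|\le5\kappa$ that satisfies all the constraints. There are at most $5a+b+24+2$ buses. ■

Let $q=\lfloor(n-57)/5\rfloor$, so that $q\ge\max\{2,n/36\}$. Let $K=2^\nu$ be the largest power of two not exceeding $\min\{2^{q\lfloor R/2\rfloor},1/(3200\varepsilon)\}$. Then $K\ge4$ and

$$K\ge c\min\{2^{nR/108},\varepsilon^{-1}\}.\tag{4}$$

Write $\nu=q_1+\dots+q_k$ with $1\le q_j\le q$ and $k\le\lfloor R/2\rfloor$. Define

$$\sigma=400K\varepsilon\le\tfrac18,\qquad E_+=[\tfrac12+\sigma,\tfrac12+2\sigma],\qquad E_-=[\tfrac12-2\sigma,\tfrac12-\sigma].$$

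For $\omega\in\Omega=[\frac18,\frac14]^3$ and $s\in[0,1]$, the network $\mathcal G_{\omega,s}$ is a chain of $2k$ regions. It consists of two arms, labeled $+$ and $-$, which meet at a central tie-line. The regions of each arm are numbered $1,\dots,k$ outwards, and region $j$ realizes the following system.

- If $t$ is the triple of its inner tie-line, its input is $\alpha_j=\omega\cdot t+s/K$ for $j=1$, and $\alpha_j=t_1$ for $j>1$. In both cases $\alpha_j\in[0,1]$.
- Its output is a coordinate $\beta_j=2^{q_j}\alpha_j-d_j\in[0,1]$, where $d_j\in\{0,\dots,2^{q_j}-1\}$ is represented by $q_j$ binary coordinates.
- If $j<k$, then $\beta_j$ is the first coordinate of its outer triple, and the cost is zero.
- If $j=k$, the cost is a binary coordinate $w$ satisfying $\min E_\pm-w\le\beta_k\le\max E_\pm+w$.

Theorem 2 realizes each region with at most $57+5q\le n$ buses. Put

$$A_\pm=\{t\in[0,1]^3:\ K\omega\cdot t+s\in E_\pm+\mathbb Z\}.$$

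Both sets are nonempty, since $K\omega\cdot t$ ranges over an interval of length greater than one.

*Theorem 3:* The network $\mathcal G_{\omega,s}$ belongs to $\mathcal N(R,n)$ and has $\mathrm{OPT}_0=\mathrm{OPT}_\varepsilon=1$. If $D(\Phi)\ge\theta$, then some function $u=p\circ X$ with $p\in\Phi$ satisfies

$$|u|\le1\text{ on }[0,1]^3,\qquad u\ge\theta/3\text{ on }A_+,\qquad u\le-\theta/3\text{ on }A_-.\tag{5}$$

*Proof:* Given any central triple $t$, choose the digits $d_j$ successively so that each $\beta_j\in[0,1]$. This gives an exactly consistent state of either arm with $\beta_k\equiv K\omega\cdot t+s$ modulo one. Its cost can be taken to be $0$ if $t\in A_\pm$ and $1$ otherwise. Taking $t\in A_+$ shows that Assumption 1 holds and that $\mathrm{OPT}_0\le1$.

Now allow mismatches of at most $\varepsilon$. By (3), $|\alpha_{j+1}-\beta_j|\le200\varepsilon$. These errors enter $\beta_k$ multiplied by distinct powers of two smaller than $K$, so their total in each arm is at most $200K\varepsilon=\sigma/2$. The central mismatch changes $K\omega\cdot t$ by at most $\sigma/2$. The two final outputs are therefore within $3\sigma/2$ of each other modulo one. Since $E_+$ and $E_-$ are $2\sigma$ apart modulo one, some arm has $w=1$. Hence $\mathrm{OPT}_\varepsilon\ge1$.

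Finally, choose prices in (2) with value at least $2\theta/3$. Let $p_0$ be the central price function of arm $+$, and let $\ell_\pm$ be the sum of the regional infima in arm $\pm$. On the consistent states above, the payments internal to an arm cancel. For every $t$ we thus have

$$\mathbf 1_{\{t\notin A_+\}}+p_0(X(t))\ge\ell_+,\qquad\mathbf 1_{\{t\notin A_-\}}-p_0(X(t))\ge\ell_-.$$

As $(\ell_++\ell_-)/2\ge\theta/3$, the function $p=p_0-(\ell_+-\ell_-)/2$ gives (5). ■

To test (5), let $g$ be the 1-periodic extension of $\sigma^{-1}(\mathbf 1_{E_+}-\mathbf 1_{E_-})$, and define $\psi_{\omega,s}(t)=g(K\omega\cdot t+s)$ on $[0,1]^3$. We write $\mathbb E$ for the average over uniformly distributed $(\omega,s)\in\Omega\times[0,1]$. Averaging over $s$ gives $\mathbb E\|\psi_{\omega,s}\|_1=2$.

*Theorem 4:* Every real $v\in L^2([0,1]^3)$ satisfies

$$\mathbb E\langle v,\psi_{\omega,s}\rangle^2\le C\varepsilon^2K^{-1}\|v\|_2^2.\tag{6}$$

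*Proof:* The Fourier coefficients of $g$ satisfy

$$|\hat g(l)|=\frac2\sigma\Big|\int_\sigma^{2\sigma}\sin(2\pi ly)\,dy\Big|\le6\pi|l|\sigma.$$

Extend $v$ by zero and put $\hat v(\xi)=\int v(t)e^{-2\pi i\xi\cdot t}dt$. The periodic function $s\mapsto\langle v,\psi_{\omega,s}\rangle$ has Fourier coefficients $\hat g(l)\hat v(-lK\omega)$. Parseval's identity and the substitution $\xi=lK\omega$ give

$$\mathbb E\langle v,\psi_{\omega,s}\rangle^2\le C\sigma^2\sum_{l\ge1}l^2\int_\Omega|\hat v(lK\omega)|^2d\omega=\frac{C\sigma^2}{K^3}\sum_{l\ge1}\frac1l\int_{lK\Omega}|\hat v(\xi)|^2d\xi.$$

If $\xi\in lK\Omega$, then $4\xi_1/K\le l\le8\xi_1/K$. The reciprocals of the positive integers in such an interval sum to at most $2$. By Plancherel's theorem, the right-hand side is at most $C\sigma^2K^{-3}\|v\|_2^2$. Substituting $\sigma=400K\varepsilon$ gives (6). ■

### B. Construction of accurate price spaces

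Let $L=2^r$ be the least power of two with $L\ge1+4/\varepsilon$. Let $G$ be the uniform grid of $L^3$ nodes in $B$, including its corners, so that the spacing is at most $\varepsilon/2$. For $u:G\to\mathbb R$, denote its piecewise multilinear interpolant by $\tilde u$. The value $\tilde u(x)$ is a convex combination of values at nodes within $\varepsilon/2$ of $x$ in the maximum norm.

Let $\mathcal U_H$ be the set of functions $G\to[0,1]$ whose total variation along every axis-parallel grid line is at most $H$.

*Theorem 5:* Let $H=8\cdot7^{18nR}$ and $\eta\ge0$. Suppose that, for every $u\in\mathcal U_H$, some member of $\Phi$ is uniformly within $\eta$ of $\tilde u$. Then $D(\Phi)\ge(1-2R\eta)\mathrm{OPT}_\varepsilon$ on $\mathcal N(R,n)$.

*Proof:* Put $M=\mathrm{OPT}_\varepsilon$. Zero prices give $D(\Phi)\ge0$, so we may assume that $M>0$. Root the tree of regions. For a region $I$ with parent $I'$ and a point $y\in\mathbb R^3$, consider the feasible states of the subtree rooted at $I$ that have internal mismatches at most $\varepsilon$ and satisfy $\|x_{II'}-y\|_\infty\le\varepsilon/2$. Let $U_I(y)$ be the smaller of $M$ and their least total cost, with value $M$ if there are no such states.

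Fix $V\in F^I$. Take any node $y$ within $\varepsilon/2$ of $x_{II'}(V)$ and, for each child $J$, any node $y_J$ within $\varepsilon/2$ of $x_{IJ}(V)$. Then

$$f^I(V)+\sum_{J\text{ child of }I}U_J(y_J)\ge U_I(y).$$

Indeed, if some $U_J(y_J)=M$, this follows from nonnegativity. Otherwise, the minimizing states of the child subtrees combine with $V$ to give a state admissible for $U_I(y)$. Taking convex combinations yields

$$f^I(V)+\sum_{J\text{ child of }I}\tilde U_J(x_{IJ}(V))-\tilde U_I(x_{II'}(V))\ge0.$$

At the root, the same argument bounds the first two terms below by $M$. The functions $p_{I'I}=-p_{II'}=\tilde U_I$ therefore give a value of at least $M$ in (2). Changing each by at most $\eta M$ loses at most $2R\eta M$.

It remains to show that $U_I/M$, restricted to $G$, lies in $\mathcal U_H$. Write $N=nR$, and fix an axis-parallel line and a level $0\le\tau<M$. The set of points on the line with $U_I\le\tau$ is the projection of a set in at most $6N+1$ real variables, namely the voltages and the position on the line. That set is defined by at most $12N$ weak polynomial inequalities of degree at most four. Squared slack variables turn it into a real algebraic set in at most $18N+1$ variables.

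By Milnor's theorem [15], a subset of $\mathbb R^a$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{a-1}$ connected components. The sublevel set is thus a union of at most $H/2$ intervals, and it separates at most $H$ pairs of consecutive nodes. Integrating over $\tau\in[0,M)$ bounds the variation by $HM$. ■

*Theorem 6:* For $H\ge1$ and $0<\eta<1$, there is a space of functions on $G$, containing the constants and of dimension at most $CH\eta^{-2}L^2\log L$, that approximates every member of $\mathcal U_H$ uniformly within $\eta$.

*Proof:* We use the width estimate of Kashin [14], as sharpened by Garnaev and Gluskin [16], in the following form. For all positive integers $a,\mu$, there is a subspace of $\mathbb R^a$ of dimension at most $\mu$ whose distance from each $v\in\mathbb R^a$, in the maximum norm, is at most

$$C\|v\|_2\sqrt{\log(ea)/\mu}.\tag{7}$$

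Identify $G$ with $\{0,\dots,L-1\}^3$. For $0\le j\le r$, divide it into $8^j$ equal dyadic blocks, and let $G_j$ be the lattice of their least corners. Given $u\in\mathcal U_H$, let $u_j$ take on each block the value of $u$ at its least corner. Then $u_0$ is constant and $u_r=u$.

For $j\ge1$, regard $v_j=u_j-u_{j-1}$ as a vector indexed by $G_j$. Each entry has modulus at most one. It is a sum of at most three differences of $u$ along edges of $G_j$ within one block of level $j-1$, so each edge is used at most eight times. These edges lie on $3\cdot4^j$ grid lines. Hence

$$\|v_j\|_2^2\le\|v_j\|_1\le24H4^j.$$

Put $\eta_j=\frac\eta4(\frac34)^{r-j}$, so that $\sum_j\eta_j\le\eta$. By (7), all possible $v_j$ are approximated within $\eta_j$ by a single space of dimension at most

$$CH4^j\eta_j^{-2}\log L=16CH\eta^{-2}L^2(4/9)^{r-j}\log L.$$

Extend these spaces to $G$ as functions constant on the blocks, and take their sum together with the constants. Summing the geometric series gives the stated dimension. ■

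### C. The number of prices required

The preceding results combine to give the main theorem.

*Theorem 7:* For $R\ge2$, $n\ge70$, $0<\varepsilon\le10^{-5}$ and $0<\theta<1$,

$$c\,\theta^2\min\Big\{\frac{2^{cnR}}{\varepsilon^2},\frac1{\varepsilon^3}\Big\}\ \le\ m(R,n,\varepsilon,\theta)\ \le\ C\min\Big\{\frac{2^{CnR}\log(1/\varepsilon)}{(1-\theta)^2\varepsilon^2},\frac1{\varepsilon^3}\Big\}.\tag{8}$$

*Proof:* Let $\Phi$ be $(\varepsilon,\theta)$-accurate, and let $\Pi$ be the orthogonal projection of $L^2([0,1]^3)$ onto $\{p\circ X:p\in\Phi\}$. For each $(\omega,s)$, Theorem 3 supplies a function $u$ in this space satisfying (5). Since $\|u\|_2\le1$,

$$\tfrac\theta3\|\psi_{\omega,s}\|_1\le\langle u,\psi_{\omega,s}\rangle\le\|\Pi\psi_{\omega,s}\|_2.$$

Average the outer terms, use Jensen's inequality, and apply Theorem 4 to an orthonormal basis of the range of $\Pi$. This gives

$$\tfrac{2\theta}3\le\big(C\varepsilon^2K^{-1}\dim\Phi\big)^{1/2},$$

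and the lower bound follows from (4).

The interpolants of all functions on $G$ form a price space of dimension $L^3\le C\varepsilon^{-3}$, which is accurate by Theorem 5 with $\eta=0$. For the other upper bound, apply Theorem 6 with $H=8\cdot7^{18nR}$ and $\eta=(1-\theta)/(2R)$, and interpolate the resulting space. Interpolation does not increase uniform errors, so Theorem 5 again shows accuracy. ■

*Remark 2:* Letting $\varepsilon\to0$ shows that no finite list of priced functions guarantees any positive fraction of $\mathrm{OPT}_0$, even on $\mathcal N(2,70)$. The proof restricts only the prices on the central tie-line. Their space may also depend on all the data other than the four numbers $(\omega,s)$, which affect only the two central regions.

*Remark 3:* The equality limits in the examples are not essential. Suppose that $D(\Phi)<\theta$ on $\mathcal G_{\omega,s}$, and widen every limit slightly, except for the lower real power limits of the cost meters. Assumption 1 still holds and the dual bound cannot increase. By compactness, $\mathrm{OPT}_\varepsilon$ tends to $1$ as the widening tends to zero. The failure of accuracy therefore persists.

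We next compare (8) with the choice underlying moment relaxations. Let $\Phi_d$ be the space of polynomials of degree at most $d$ on $B$, which has dimension $\binom{d+3}3$.

*Theorem 8:* Under the conditions of Theorem 7, the least $d$ for which $\Phi_d$ is $(\varepsilon,\theta)$-accurate on $\mathcal N(R,n)$ satisfies

$$\frac{c\,\theta}\varepsilon\le d\le\frac{CR}{(1-\theta)\varepsilon}.$$

*Proof:* Use the construction for two regions of at most 70 buses, so that $K=4$ and $\sigma=1600\varepsilon$. Take $\omega=(\frac14,\frac14,\frac14)$ and $s=0$. The function in (5) gives a polynomial $P(\tau)=u(\tau,\tau,\tau)$ of degree at most $2d$, with $|P|\le1$ on $[0,1]$ and

$$P(\tfrac12+\tfrac\sigma3)-P(\tfrac12-\tfrac\sigma3)\ge\tfrac{2\theta}3.$$

Between these points, Bernstein's inequality [17] gives $|P'(\tau)|\le2d/\sqrt{\tau(1-\tau)}\le5d$. Hence $d\ge\theta/(5\sigma)$.

Conversely, the interpolant of any function $G\to[0,1]$ has Lipschitz constant at most $C/\varepsilon$. By Jackson's theorem [17], a $\Lambda$-Lipschitz function on $B$ is uniformly within $C\Lambda/d$ of $\Phi_d$. Theorem 5 with $\eta=(1-\theta)/(2R)$ gives the upper bound. ■

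For fixed $R$, $n$ and $\theta$, these spaces thus need order $\varepsilon^{-3}$ prices, while order $\varepsilon^{-2}\log(1/\varepsilon)$ is achievable.

Finally, we allow two regions to branch on their tie-line variables. Partition $B$ recursively into dyadic cubes, and assign a price space $\Phi_Q$ to each cube $Q$ in advance. Let $D_Q$ be the bound (2) obtained from $\Phi_Q$ when both regions are restricted to tie-line vectors in $Q$, with $\inf\emptyset=+\infty$. A *certificate* is a finite partition of $B$ into dyadic cubes that all satisfy $D_Q\ge\theta\,\mathrm{OPT}_\varepsilon$, and its size is $\sum_Q\dim\Phi_Q$. The partition may depend arbitrarily on the network.

*Theorem 9:* Let $n\ge70$, $0<\varepsilon\le10^{-5}$ and $0<\theta<1$. For every assignment $(\Phi_Q)$, some network in $\mathcal N(2,n)$ has no certificate of size less than

$$c\,\theta^2\min\{2^{cn}\varepsilon^{-2},\varepsilon^{-3}\}\big/\log(1/\varepsilon).$$

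*Proof:* Take $R=2$, and suppose that every $\mathcal G_{\omega,s}$ has a certificate of size at most $T$. For each of its cubes with $X^{-1}(Q)\ne\emptyset$, the last paragraph of the proof of Theorem 3 gives a member of $\Phi_Q\circ X$ satisfying (5) on $X^{-1}(Q)$.

A cube with side in $(\varepsilon/2,\varepsilon]$ cannot meet both $X(A_+)$ and $X(A_-)$, because $\mathrm{OPT}_\varepsilon=1$. On its preimage, one of the constants $\pm1$ satisfies (5). We may therefore replace the spaces at this level by the constants, and merge all smaller cubes into their ancestors at this level. This preserves (5), does not increase the size, and leaves $O(\log(1/\varepsilon))$ levels.

Let $m_Q=\dim\Phi_Q$, and let $\mu_Q$ be the volume of $X^{-1}(Q)$. Let $\Pi_Q$ be the orthogonal projection onto the members of $\Phi_Q\circ X$ restricted to $X^{-1}(Q)$ and extended by zero. Summing over the resulting partition and applying the Cauchy–Schwarz inequality gives

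$$\tfrac\theta3\|\psi_{\omega,s}\|_1\le\sum_{Q\text{ in partition}}\sqrt{\mu_Q}\,\|\Pi_Q\psi_{\omega,s}\|_2\le\sqrt T\Big(\sum_Q\frac{\mu_Q}{m_Q}\|\Pi_Q\psi_{\omega,s}\|_2^2\Big)^{1/2}.$$

The last sum runs over all cubes of the retained levels, so its index set does not depend on $(\omega,s)$. The volumes at each level sum to one. By Theorem 4, the mean of this sum is at most $C\varepsilon^2K^{-1}\log(1/\varepsilon)$. Averaging yields $T\ge c\theta^2K\varepsilon^{-2}/\log(1/\varepsilon)$, and (4) completes the proof. ■

## IV. Conclusions

We have measured how far the tie-line decomposition of [1] can be extended beyond exact relaxations, under Assumption 1 and with priced functions fixed independently of the regional data. For a fixed and sufficiently large size bound, certifying a fixed fraction of the optimal cost at tolerance $\varepsilon$ requires about $\varepsilon^{-2}$ prices per tie-line in the worst case. This number is attained up to a logarithm, although not by polynomials of bounded degree. Once logarithmically many regions of bounded size are allowed, a full grid is optimal up to a constant factor.

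These results concern the dual bound. The upper bounds assume that the regional problems are solved globally, and they do not supply a procedure for recovering a dispatch. We have not determined whether the logarithm in (8) is necessary, or whether the lower bound persists when the regions themselves must be radial.
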